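# Least Committed Possibility Measures for Linear Betting Rules on Finite Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Prade and Smets showed that, on a finite frame, the least committed belief function with a prescribed pignistic probability is consonant. We determine exactly how far this theorem extends among linear betting rules, that is, mixture-preserving maps from a belief function to a probability that dominates it. For the commonality ordering, the theorem holds if and only if the rule is *memoryless*: when the candidates shrink to a set $S$, the stake on each excluded state can be passed on in proportions that depend only on that state and on $S$. The resulting possibility distribution is given by an explicit formula. Among positive rules, which give a share of each focal set to all its elements, the memoryless ones are exactly the limits of first-entrance laws of irreducible Markov chains. For every other positive rule, some prescribed probability has no least committed belief function at all. For the plausibility and specialization orderings, the theorem holds exactly for lexicographic rules whose classes have at most two elements. We also give a sufficient condition for transformations that require a normalization, including the plausibility transformation.

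## 1 Introduction

Numerical degrees of possibility need an operational meaning. Dubois, Prade and Smets (2001) obtained one from betting behavior. An agent announces betting rates, which are assumed to be the pignistic probabilities of an unobserved belief function. Many belief functions fit these rates, and caution recommends the least committed one. Their main result (Theorem 2.2) is that this belief function is consonant when commitment is compared by commonalities. Its possibility distribution is

$$\pi(j)=\sum_k\min(p(j),p(k)),\tag{1}$$

a transformation introduced earlier by Dubois and Prade (1983). It also has maximal expected cardinality (their Theorem 2.3). The journal version (Dubois, Prade & Smets, 2008) gives a full treatment of uniqueness and consonance, and is the closest earlier work. Later developments deal with the real line (Smets, 2005), with confidence sets of pignistic probabilities (Aregui & Denœux, 2008), and with the structure of the set of isopignistic belief functions (Zhou, Zhan & Deng, 2024).

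All these works assume that the agent divides the mass of a focal set equally among its elements. Yet an agent may use prior weights, group similar states, or look only at the best and worst cases. If consonance depended on equal division, this semantics for possibility theory would be fragile. If consonance held for every division, it would say nothing about the agent.

This paper settles the question for linear rules on finite frames. Theorem 3.2 replaces equal division by a condition that is both necessary and sufficient, and extends (1) to every rule satisfying it. Section 4 identifies the positive rules of this kind with limits of Markov chain rules, and decides when they have a unique belief function of maximal expected cardinality. Section 5 gives the corresponding characterization for the two other orderings considered in the 2001 paper. Section 6 treats normalized transformations.

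Some ingredients come from other fields. Linear betting rules are the sharing values of cooperative game theory (Derks, Haller & Peters, 2000). First-entrance laws are used as a model of consumer choice (Blanchet, Gallego & Goyal, 2016). The representation of a distribution by the entrance laws of nested sets is the chain rule of Lovász and Winkler (1995), and Lemma 3.1 is their construction. Nested sets also appear in revenue optimization under Markov chain choice (Feldman & Topaloglu, 2017; Ma, 2019). To our knowledge, the least commitment property for memoryless rules in general, and its converse, are new.

## 2 Betting rules

### 2.1 Belief functions and bets

Let $\Omega$ have $n$ elements. Sets denoted $A,B,S$ are nonempty subsets of $\Omega$, and we write $S+k$ and $S-k$ for adding and removing an element. A *mass function* $m$ gives a nonnegative number to each nonempty set. It is a *basic belief assignment* (bba) if its total is 1. The sets of positive mass are *focal*, and $\delta_A$ is the bba whose only focal set is $A$. The commonality, plausibility and contour functions are

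$$q_m(A)=\sum_{B\supseteq A}m(B),\qquad pl_m(A)=\sum_{B\cap A\ne\emptyset}m(B),\qquad c_m(j)=\sum_{B\ni j}m(B).$$

The transferable belief model also allows mass on $\emptyset$, which is normalized away before betting. Normalizing makes a bba less committed in each of the orderings below, so we may ignore this case.

Measures on $\Omega$ are row vectors, functions on $\Omega$ are column vectors, and $e_i$ is the unit mass at $i$. A *betting rule* $\lambda$ is a family of probabilities $\lambda_A$ on $\Omega$ with $\lambda_A(A)=1$. It produces the rates

$$Bet_\lambda(m)=\sum_A m(A)\lambda_A .$$

These are exactly the transformations that preserve mixtures and return a probability dominating the belief function. The rule is *positive* if $\lambda_A(i)>0$ whenever $i\in A$. The pignistic rule takes $\lambda_A$ uniform on $A$.

For a vector $y\ge0$, the *fibre* $\mathcal B(y)$ is the set of mass functions with $Bet_\lambda(m)=y$. It contains $\sum_i y(i)\delta_{\{i\}}$, and all its members have total mass $y(\Omega)$.

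### 2.2 Consonance and least commitment

We write $m\sqsubseteq_q m'$ if $q_m\le q_{m'}$, and $m\sqsubseteq_{pl}m'$ if $pl_m\le pl_{m'}$. We write $m\sqsubseteq_s m'$ if $m$ is a specialization of $m'$, that is, if $m'$ is obtained from $m$ by moving mass to supersets. The last relation implies the other two.

An element $g$ of a fibre is *$x$-least committed* if $m\sqsubseteq_x g$ for **every** $m$ in the fibre. There is at most one such element.

A mass function $g$ is *consonant* if its focal sets are nested. Then $q_g(A)=\min_{j\in A}c_g(j)$ and $pl_g(A)=\max_{j\in A}c_g(j)$ (Shafer, 1976, Theorem 10.1). Every $m$ satisfies $q_m(A)\le\min_{j\in A}c_m(j)$. Hence, for consonant $g$,

$$m\sqsubseteq_q g\iff c_m\le c_g.\tag{2}$$

We say that a rule has property $LC_x$ if, for every probability $p$, the fibre $\mathcal B(p)$ has an $x$-least committed element and this element is consonant. By scaling, the same then holds for every $y\ge0$. The theorem of Dubois, Prade and Smets says that the pignistic rule has $LC_q$.

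### 2.3 Memoryless rules

Suppose that the agent has spread a stake over $B$, and that the candidates are then reduced to $S\subseteq B$. Stakes on $S$ can stay where they are, while the others have to move. We ask that the way they move should not depend on $B$.

Formally, a *transfer onto $S$* is a stochastic matrix $H$ on $\Omega$ such that $H(k,S)=1$ for all $k$, and $H(k,k)=1$ for $k\in S$. A rule is *memoryless* if, for each $S$, there is a transfer $H_S$ onto $S$ with

$$\lambda_BH_S=\lambda_S\qquad\text{for all }B\supseteq S.\tag{3}$$

A memoryless rule is *monotone*:

$$\lambda_B(i)\le\lambda_A(i)\qquad\text{for }i\in A\subseteq B.\tag{4}$$

Indeed, $\lambda_A(i)=(\lambda_BH_A)(i)\ge\lambda_B(i)$.

## 3 The commonality ordering

### 3.1 The characterization

Under any rule, a consonant bba with prescribed rates can be built greedily. One gives as much mass as possible to $\Omega$, removes a state whose rate is exhausted, and repeats.

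**Lemma 3.1** *For every rule and every probability $p$, there are an enumeration $\omega_1,\dots,\omega_n$ of $\Omega$ and a bba $\hat m_p\in\mathcal B(p)$ with the following properties. Its focal sets are among the sets $S_r=\{\omega_1,\dots,\omega_r\}$, and $\lambda_{S_r}(\omega_r)>0$ for all $r$.*

**Proof.** Start from $S_n=\Omega$ and $y_n=p$. Given $y_r\ge0$ supported in $S_r$, let $t_r$ be the minimum of $y_r(i)/\lambda_{S_r}(i)$ over the support of $\lambda_{S_r}$, and let $\omega_r$ attain it. Then $y_{r-1}=y_r-t_r\lambda_{S_r}$ is nonnegative and supported in $S_{r-1}=S_r-\omega_r$. Thus $y_0=0$, and we take $\hat m_p=\sum_r t_r\delta_{S_r}$. □

The main result says when this construction is the most cautious one.

**Theorem 3.2** *A betting rule on a finite frame has $LC_q$ if and only if it is memoryless. In that case the $q$-least committed element of $\mathcal B(p)$ is $\hat m_p$, and its possibility distribution is*

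$$\pi_p(j)=\min_{S\ni j,\ \lambda_S(j)>0}\ \frac{(pH_S)(j)}{\lambda_S(j)},\tag{5}$$

*for any transfers satisfying (3).*

**Proof.** *Sufficiency.* Fix $j\in S$ and let $h=H_S(\cdot,j)$. This function is nonnegative, equals 1 at $j$, and vanishes on $S-j$. Let $A\ni j$ and put $B=A\cup S$. Since $h$ vanishes on $B\setminus A$, relations (3) and (4) give

$$\lambda_S(j)=\lambda_Bh=\sum_{k\in A}\lambda_B(k)h(k)\le\sum_{k\in A}\lambda_A(k)h(k)=\lambda_Ah.\tag{6}$$

For $A\not\ni j$ we have $\lambda_Ah\ge0$. Summing against any $m\in\mathcal B(p)$ yields

$$\lambda_S(j)\,c_m(j)\le(pH_S)(j).\tag{7}$$

Hence $c_m\le\pi_p$.

Now take $m=\hat m_p$, $j=\omega_r$ and $S=S_r$. For $l\ge r$, relation (3) gives $\lambda_{S_l}h=\lambda_S(j)$. For $l<r$ we have $\lambda_{S_l}h=0$, because $S_l\subseteq S-j$. So (7) is an equality. Since $\lambda_S(j)>0$, the contour of $\hat m_p$ is $\pi_p$. By (2), $\hat m_p$ is $q$-least committed.

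*Necessity.* Assume $LC_q$, and let $g_y$ be the least committed element of $\mathcal B(y)$. Put $\mu=\lambda_\Omega$ and let $C$ be its support. Then

$$g_y(\Omega)=\min_{i\in C}\,y(i)/\mu(i).\tag{8}$$

Indeed, no member of the fibre can give more mass to $\Omega$. This amount can be given to $\Omega$ by placing the rest on singletons, and $q_m(\Omega)=m(\Omega)$. The case $n=1$ is trivial, so let $n\ge2$.

*Step 1: if $i\in C$ and $i\in A$, then $\lambda_A(i)\ge\mu(i)$.*

Suppose first that $\lambda_A(i)=0$, and let $y=\lambda_A+\lambda_{\Omega-i}$. Then $y(i)=0$, so $g_y(\Omega)=0$. On the other hand, $g_y$ dominates $\delta_A+\delta_{\Omega-i}$, so it has a focal set containing $A$ and one containing $\Omega-i$. By consonance its largest focal set is $\Omega$, a contradiction. Thus every set containing $i$ gives $i$ a positive rate.

Next let $m=\delta_A+K\sum_{k\ne i}\delta_{\{k\}}$ and $y=Bet_\lambda(m)$. For large $K$ the minimum in (8) is attained at $i$. The set $\Omega$ then accounts for the whole of $y(i)=\lambda_A(i)$, so no other focal set of $g_y$ contains $i$. Therefore

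$$\lambda_A(i)/\mu(i)=c_{g_y}(i)\ge c_m(i)=1.$$

*Step 2: the rule is monotone.*

We use induction on $n$. Let $i\in C$. By Step 1, a mass function whose rate at $i$ is zero has no focal set containing $i$. So the restriction of $\lambda$ to subsets of $\Omega-i$ has $LC_q$, and is monotone by induction.

This proves (4) whenever $B$ misses an element of $C$. If $B\supseteq C$, Step 1 gives $\lambda_B\ge\mu$, hence $\lambda_B=\mu$. Then (4) follows from Step 1 again.

*Step 3: fix $S$ and let $U=\operatorname{span}\{\lambda_B-\lambda_S:B\supseteq S\}$. The only vector of $U$ supported in $S$ is zero.*

Let $F$ be the convex hull of the vectors $\lambda_B$ with $B\supseteq S$. Each $p\in F$ comes from a bba with $q(S)=1$. So all focal sets of $g_p$ contain $S$, and they are nested. Thus $p$ lies in the affine hull of $\lambda_{B_0},\dots,\lambda_{B_d}$ for some maximal chain

$$S=B_0\subset B_1\subset\dots\subset B_d=\Omega,\qquad B_l=B_{l-1}+k_l.$$

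A convex set covered by finitely many real affine subspaces lies in one of them. So a single chain serves for all of $F$, and $U$ is spanned by the differences $u_l=\lambda_{B_l}-\lambda_{B_{l-1}}$ along it.

The vector $u_l$ is supported in $B_l$, and $u_l(k_l)=\lambda_{B_l}(k_l)$. If this coordinate is zero, monotonicity gives $\lambda_{B_l}\le\lambda_{B_{l-1}}$, hence $u_l=0$. Write a nonzero vector of $U$ as a combination of the nonzero $u_l$, and take the largest $l$ with a nonzero coefficient. The vector is nonzero at $k_l\notin S$, as required.

*Step 4: construction of $H_S$.*

For $k\in S$ let the row $H_S(k,\cdot)$ be $e_k$. For $k\notin S$ with $\lambda_{S+k}(k)>0$, put

$$H_S(k,i)=\frac{\lambda_S(i)-\lambda_{S+k}(i)}{\lambda_{S+k}(k)}\qquad(i\in S).$$

By Step 2 this is a probability on $S$, and

$$e_k-e_kH_S=\frac{\lambda_{S+k}-\lambda_S}{\lambda_{S+k}(k)}\in U.\tag{9}$$

Choose the remaining rows to be arbitrary probabilities on $S$.

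Let $B\supseteq S$. If $k\notin S$ and $\lambda_B(k)>0$, then $\lambda_{S+k}(k)>0$ by monotonicity, so (9) applies. Hence $\lambda_B-\lambda_BH_S\in U$, and therefore $\lambda_BH_S-\lambda_S\in U$. This last vector is supported in $S$, so it vanishes by Step 3. □

For positive rules, consonance does not have to be assumed. It follows from the mere existence of a least committed element.

**Corollary 3.3** *A positive rule has a $q$-least committed element in every fibre if and only if it is memoryless.*

**Proof.** It suffices to show that a $q$-least committed $g\in\mathcal B(y)$ is consonant. We use induction on the size of the support $S$ of $y$, the case $y=0$ being trivial.

By positivity, all focal sets in the fibre lie in $S$. As in (8), $g(S)=\min_{i\in S}y(i)/\lambda_S(i)$. So the rates of $g'=g-g(S)\delta_S$ have smaller support. If $m'$ has the same rates as $g'$, then $m'+g(S)\delta_S\sqsubseteq_q g$, hence $m'\sqsubseteq_q g'$. Thus $g'$ is $q$-least committed in its own fibre, and is consonant by induction. So is $g$. □

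Positivity cannot be dropped here. On $\{1,2,3\}$ take $\lambda_\Omega=\lambda_{\{1,2\}}=e_1$, $\lambda_{\{2,3\}}=e_2$ and $\lambda_{\{1,3\}}=e_3$. Every member of $\mathcal B(p)$ specializes $p(1)\delta_\Omega+p(2)\delta_{\{2,3\}}+p(3)\delta_{\{1,3\}}$, which is not consonant in general.

### 3.2 Examples

*Prior weights.* Let $\lambda_A(i)=w(i)/w(A)$ for $i\in A$, with $w>0$. This is the weighted Shapley value (Kalai & Samet, 1987). Relation (3) holds with $H_S(k,\cdot)=\lambda_S$ for $k\notin S$. The ratio in (5) is $w(S)p(j)/w(j)+p(\Omega\setminus S)$, so

$$\pi_p(j)=\sum_k\min\Big(p(k),\ \frac{w(k)}{w(j)}\,p(j)\Big).$$

Equal weights give back (1).

*Grouped states.* Partition $\Omega$ into blocks. Divide the mass of $A$ equally among the blocks that meet $A$, and then equally among the elements of $A$ in each block. This is the value of Owen (1977). It is memoryless: send $k\notin S$ uniformly to the elements of $S$ in its own block if there are any, and according to $\lambda_S$ otherwise.

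*Best and worst cases.* On $\Omega=\{1,\dots,n\}$ let $\lambda_A=\alpha e_{\min A}+(1-\alpha)e_{\max A}$ with $0<\alpha<1$, as in the Hurwicz criterion. Send states below $\min S$ to $\min S$, and all other states outside $S$ to $\max S$. Then (3) holds, and (5) becomes

$$\pi_p(j)=\min\Big(1,\ \frac{p(\{k\le j\})}{\alpha},\ \frac{p(\{k\ge j\})}{1-\alpha}\Big).$$

The possibility distribution formed by quantile intervals therefore has a least commitment semantics as well.

*A rule that fails.* On $\{1,2,3,4\}$ let $\lambda_A$ be the average of the uniform probability on $A$ and $e_{\max A}$. This rule is positive and monotone. For $S=\{1,2\}$, relation (3) with $B=S+3$ and $B=S+4$ forces $H_S(3,1)=H_S(4,1)=1/8$. But then $(\lambda_\Omega H_S)(1)=7/32$, whereas $\lambda_S(1)=1/4$. By Corollary 3.3, some betting rates have no $q$-least committed belief function.

## 4 Markovian semantics

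### 4.1 First-entrance rules

Suppose that the agent's attention wanders over $\Omega$ as an irreducible Markov chain, and that the mass of $A$ goes to the first state of $A$ visited at a time $t\ge0$. We call this a *first-entrance rule*. It is memoryless by the strong Markov property, with $H_S(k,\cdot)$ the entrance law of $S$ from $k$. It is positive if the initial law has full support. We now show that, up to limits, there are no other positive examples.

Let $\lambda$ be positive and memoryless, with $n\ge2$. Applying (3) to $S+k\supseteq S$ gives (9) for every $k\notin S$, so the transfers are unique. Moreover,

$$H_BH_A=H_A\qquad\text{for }A\subseteq B.\tag{10}$$

The rows indexed by $k\in B$ clearly agree. For $k\notin B$, multiply (9), written for $B$, on the right by $H_A$ and use (3). Identity (10) is the classical consistency condition for hitting distributions (Knight & Orey, 1964).

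Put $\mu=\lambda_\Omega$ and $P(k,\cdot)=H_{\Omega-k}(k,\cdot)$. Thus $P$ is a stochastic matrix with zero diagonal, describing where the stake on $k$ goes when $k$ alone is excluded. By (10),

$$H_A(k,\cdot)=\sum_lP(k,l)H_A(l,\cdot)\qquad(k\notin A).\tag{11}$$

**Theorem 4.1** *Let $\lambda$ be a positive rule and $n\ge2$. Every fibre has a $q$-least committed element if and only if $\lambda$ is a limit of first-entrance rules. If this holds and $P$ is irreducible, then $\lambda$ is itself the first-entrance rule of the chain with initial law $\mu$ and transition matrix $P$.*

**Proof.** The transfers onto a given set form a compact set, so a limit of memoryless rules is memoryless. With Corollary 3.3, this gives one direction.

Conversely, assume that the least committed elements exist, so that $\lambda$ is memoryless. If $P$ is irreducible, the entrance laws of $A$ are the unique solution of (11) with $H_A(k,\cdot)=e_k$ on $A$. Since $\lambda_A=\mu H_A$, the last assertion follows.

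In general, take $0<\varepsilon\le1$ and define

$$Q(i,\cdot)=\sum_{\emptyset\ne B\subseteq\Omega-i}\varepsilon^{\,n-|B|}H_B(i,\cdot).$$

The term $B=\{k\}$ shows that $Q(i,k)>0$ for all $k\ne i$. Normalizing the rows therefore gives an irreducible stochastic matrix $P_\varepsilon$.

Fix $j\in A$ and $i\notin A$, and let $h=H_A(\cdot,j)$. For $B\subseteq\Omega-i$, consider $f_B=H_Bh-h$. It vanishes on $B$ and is bounded by 1 in absolute value. By (10), $f_B=H_{A\cup B}f_B$. If $A\subseteq B$, it follows that $f_B=0$. Otherwise $|A\cup B|\ge|B|+1$ and $i\notin A\cup B$, so

$$\varepsilon^{\,n-|B|}|f_B(i)|\le\varepsilon\cdot\varepsilon^{\,n-|A\cup B|}H_{A\cup B}(i,A)\le\varepsilon\,Q(i,A).$$

Summing over $B$ and normalizing,

$$|(P_\varepsilon h)(i)-h(i)|\le2^n\varepsilon\,P_\varepsilon(i,A)\qquad(i\notin A).$$

Let $(X_t)$ be the chain with matrix $P_\varepsilon$ started from $\mu$, and let $\tau$ be its entrance time into $A$. Then $E\tau<\infty$, and optional stopping gives

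$$|E\,h(X_\tau)-E\,h(X_0)|\le2^n\varepsilon\ E\sum_{t<\tau}P_\varepsilon(X_t,A)=2^n\varepsilon\,\Pr(\tau\ge1)\le2^n\varepsilon.$$

Here $E\,h(X_\tau)=\Pr(X_\tau=j)$ and $E\,h(X_0)=\lambda_A(j)$. So these first-entrance rules converge to $\lambda$ as $\varepsilon\to0$. □

The pairs $(\mu,P)$ with $\mu>0$ and $P$ irreducible thus give a family of distinct rules with $n^2-n-1$ parameters. The pignistic rule is one point of this family. Limits are needed in the theorem: for the Owen value with two blocks of size two, $P$ is reducible.

### 4.2 Expected cardinality

The expected cardinality is $I(m)=\sum_A|A|\,m(A)=\sum_jc_m(j)$. By Theorem 3.2, $\hat m_p$ maximizes it on $\mathcal B(p)$ for every memoryless rule. In the pignistic case the maximizer is unique. The next result identifies the reason.

**Theorem 4.2** *Let $\lambda$ be positive and memoryless, with $n\ge2$. The bba $\hat m_p$ is the only maximizer of $I$ on $\mathcal B(p)$ for every $p$ if and only if $P(i,j)+P(j,i)>0$ for all $i\ne j$.*

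**Proof.** Assume the condition, and let $m\in\mathcal B(p)$ satisfy $I(m)=I(\hat m_p)$. Then $c_m=\pi_p$, so (7) is an equality for each pair $(\omega_r,S_r)$. Every focal set $A$ of $m$ must then give equality in (6) if $\omega_r\in A$, and $(\lambda_AH_{S_r})(\omega_r)=0$ otherwise.

Suppose that $A$ is none of the sets $S_r$. There are $l<r$ with $i=\omega_l\notin A$ and $j=\omega_r\in A$. By (11), $H_S(k,k')\ge P(k,k')$ whenever $k\notin S$ and $k'\in S$. Hence

$$0=(\lambda_AH_{S_l})(i)\ge\lambda_A(j)P(j,i),$$

so $P(j,i)=0$. Next put $B=A\cup S_r$, which contains $i$. Equality in (6) forces $\lambda_A(j)=\lambda_B(j)$. But

$$\lambda_A(j)=(\lambda_BH_A)(j)\ge\lambda_B(j)+\lambda_B(i)P(i,j),$$

so $P(i,j)=0$. This contradicts the condition. Thus $m$ is carried by the sets $S_r$. The vectors $\lambda_{S_r}$ form a triangular basis, so $m=\hat m_p$.

Conversely, suppose that $P(i,j)=P(j,i)=0$. Then $A=\Omega-i-j$ is nonempty. The vector $x=\lambda_{\Omega-i}+\lambda_{\Omega-j}-\mu$ vanishes at $i$ and $j$, so $x=xH_A=\lambda_A$ by (3). The bba's $\frac12(\delta_{\Omega-i}+\delta_{\Omega-j})$ and $\frac12(\delta_\Omega+\delta_A)$ therefore have the same rates $p$. They also have the same expected cardinality, and the second is the one produced by Lemma 3.1. □

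## 5 The plausibility and specialization orderings

Dubois, Prade and Smets (2001) remark that these two orderings do not single out a least committed isopignistic belief function. One might hope to repair this with another betting rule. We show that consonant solutions exist throughout only for very special rules.

Call a rule *lexicographic* if there are an ordered partition $C_1,\dots,C_d$ of $\Omega$ and positive weights $w$ with the following property. If $C_r$ is the first class that meets $A$, then $\lambda_A$ is carried by $A\cap C_r$ and is proportional to $w$ there. These are the weighted values of Kalai and Samet (1987).

**Theorem 5.1** *For a betting rule on a finite frame, the following are equivalent:*

1. *it has $LC_s$;*
2. *it has $LC_{pl}$;*
3. *it is lexicographic, with classes of at most two elements.*

*In particular, no positive rule has $LC_s$ or $LC_{pl}$ when $n\ge3$.*

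**Proof.** Assertion 1 implies 2 because $\sqsubseteq_s$ implies $\sqsubseteq_{pl}$.

Assume 2. A consonant $pl$-least committed element dominates all contours in its fibre, so it is $q$-least committed by (2). Hence the rule is memoryless, and this element has possibility distribution $\pi_p$. Let $C$ be the support of $\mu=\lambda_\Omega$. Taking $S=\Omega$ in (5) gives $\pi_p(i)\le p(i)/\mu(i)$ for $i\in C$.

For distinct $i,j\in C$, put

$$a=\frac{\mu(i)}{\lambda_{\Omega-j}(i)},\qquad b=\frac{\mu(j)}{\lambda_{\Omega-i}(j)},\qquad m=\frac{a\,\delta_{\Omega-j}+b\,\delta_{\Omega-i}}{a+b}.$$

The rates $p$ of $m$ satisfy $p(i)/\mu(i)=p(j)/\mu(j)=1/(a+b)$. Therefore

$$1=pl_m(\{i,j\})\le\max(\pi_p(i),\pi_p(j))\le\frac1{a+b}.$$

By monotonicity, both $\lambda_{\Omega-j}(i)$ and $\lambda_{\Omega-i}(j)$ are at most $\mu(i)+\mu(j)$. This gives $a+b\ge1$, with equality only if both bounds are attained. So $\lambda_{\Omega-j}(i)=\mu(i)+\mu(j)$: when $j$ is excluded, its whole stake goes to $i$. This cannot hold for two different states $i$, so $|C|\le2$.

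If $C=\{i,j\}$, we obtain $\lambda_{\Omega-j}=e_i$. Monotonicity then gives $\lambda_A=e_i$ whenever $A\cap C=\{i\}$, and symmetrically for $j$. For either size of $C$, it also gives $\lambda_A=\mu$ whenever $A\supseteq C$. Take $C_1=C$, with weights $\mu$.

A mass function whose rates vanish on $C$ has no focal set meeting $C$. So, unless $C=\Omega$, the restriction of the rule to $\Omega\setminus C$ has $LC_{pl}$. Induction on $n$ proves 3.

Assume 3, and let $L_r$ be the union of the classes after $C_r$, possibly empty. Given $m\in\mathcal B(p)$, move the mass of each $A$ to $(A\cap C_r)\cup L_r$, where $C_r$ is the first class meeting $A$.

Next consider each class $C_r=\{i,j\}$, with weights scaled so that $w(i)+w(j)=1$. Move the amounts $t\,w(i)$ from $L_r+i$ and $t\,w(j)$ from $L_r+j$ to $C_r\cup L_r$, with $t$ as large as possible. At least one of the two smaller sets loses all its mass.

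These moves preserve the rates, and the result $g$ is consonant. It depends only on $p$. For a class $\{i\}$, the set $L_r+i$ has mass $p(i)$. For a class $\{i,j\}$, the set $C_r\cup L_r$ has mass $\min(p(i)/w(i),\,p(j)/w(j))$, which determines the other two masses. Mass has moved only to supersets, so $m\sqsubseteq_s g$. This proves 1.

Finally, a positive lexicographic rule has a single class. □

## 6 Normalized transformations

The plausibility transformation (Cobb & Shenoy, 2006) normalizes the contour function, so it is not linear. The sufficiency part of Theorem 3.2 still applies if part of a stake may be lost during a transfer.

Let $v_A\ge0$ be nonzero vectors supported in $A$, and let $T(m)$ be the probability proportional to $\sum_Am(A)v_A$. A *leaky transfer onto $S$* is a nonnegative matrix whose rows are supported in $S$ and sum to at most 1, with row $e_k$ for each $k\in S$.

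**Theorem 6.1** *Suppose that there are leaky transfers with $v_BH_S=v_S$ for all $S\subseteq B$. For every probability $p$, the set of bba's with $T(m)=p$ has a $q$-least committed element. It is consonant, with possibility distribution $\rho/\max\rho$, where*

$$\rho(j)=\min_{S\ni j,\ v_S(j)>0}\frac{(pH_S)(j)}{v_S(j)}.$$

**Proof.** The construction in Lemma 3.1 and the proofs of (4), (6) and (7) do not use the total masses of the vectors or of the rows. They give a consonant mass function $\hat m$ with $\sum_A\hat m(A)v_A=p$ and contour $\rho$. They also show that $\rho$ dominates the contour of every mass function satisfying this equation.

Put $j=\omega_1$ and $h=H_{\{j\}}(\cdot,j)$. The total mass of $\hat m$ is

$$M=\max\rho=\rho(j)=ph/v_{\{j\}}(j).$$

We claim that $v_Ah\le v_{\{j\}}(j)$ for every $A$. Equality holds if $j\in A$. If $j\notin A$, then $H_Ah=h$ on $A$, and $(H_Ah)(j)\le1=h(j)$. Hence

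$$v_Ah=v_{A+j}H_Ah\le v_{A+j}h=v_{\{j\}}(j).$$

Now let $m$ be a bba with $T(m)=p$, and choose $\kappa>0$ with $\kappa\sum_Am(A)v_A=p$. The claim gives $M\le\kappa$. Therefore $c_m\le\rho/\kappa\le\rho/M$. By (2), the bba $\hat m/M$ is $q$-least committed. □

For example, fix $\theta\in[0,1]$ and let $v_A(i)=1/(1-\theta+\theta|A|)$ for $i\in A$. The hypothesis holds with $H_S(k,\cdot)=\theta v_S$ for $k\notin S$, and

$$\rho(j)=(1-\theta)\,p(j)+\theta\sum_k\min(p(j),p(k)).$$

At $\theta=1$ this is (1). At $\theta=0$, $T$ is the plausibility transformation and the possibility distribution is the familiar ratio $p/\max p$. These two classical probability–possibility transformations are the endpoints of one family of least committed solutions.

## 7 Conclusion

On a finite frame, the betting semantics of possibility theory does not depend on equal division of masses. Among linear rules, it holds for the commonality ordering exactly when stakes are reallocated without memory. For positive rules, the same condition is necessary for a least committed belief function to exist for all betting rates, and it singles out the limits of first-entrance rules. The plausibility and specialization orderings always yield a consonant solution only for lexicographic rules with classes of size at most two.

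Three questions are not settled here. We have no converse to Theorem 6.1. We have not classified the nonpositive rules whose least committed elements always exist but may fail to be consonant. Infinite frames also remain to be studied.

## References

Aregui, A., & Denœux, T. (2008). Constructing consonant belief functions from sample data using confidence sets of pignistic probabilities. *International Journal of Approximate Reasoning*, 49.

Blanchet, J., Gallego, G., & Goyal, V. (2016). A Markov chain approximation to choice modeling. *Operations Research*, 64.

Cobb, B. R., & Shenoy, P. P. (2006). On the plausibility transformation method for translating belief function models to probability models. *International Journal of Approximate Reasoning*, 41.

Derks, J., Haller, H., & Peters, H. (2000). The selectope for cooperative games. *International Journal of Game Theory*, 29.

Dubois, D., & Prade, H. (1983). Unfair coins and necessity measures: towards a possibilistic interpretation of histograms. *Fuzzy Sets and Systems*, 10.

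Dubois, D., Prade, H., & Smets, P. (2001). New semantics for quantitative possibility theory. *2nd International Symposium on Imprecise Probabilities and Their Applications*, Ithaca.

Dubois, D., Prade, H., & Smets, P. (2008). A definition of subjective possibility. *International Journal of Approximate Reasoning*, 48, 352–364.

Feldman, J. B., & Topaloglu, H. (2017). Revenue management under the Markov chain choice model. *Operations Research*, 65.

Kalai, E., & Samet, D. (1987). On weighted Shapley values. *International Journal of Game Theory*, 16.

Knight, F., & Orey, S. (1964). Construction of a Markov process from hitting probabilities. *Journal of Mathematics and Mechanics*, 13.

Lovász, L., & Winkler, P. (1995). Mixing of random walks and other diffusions on a graph. In *Surveys in Combinatorics, 1995*. Cambridge University Press.

Ma, W. (2019). Revenue-optimal deterministic auctions for multiple buyers with ordinal preferences over fixed-price items. arXiv:1909.00425.

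Owen, G. (1977). Values of games with a priori unions. In *Mathematical Economics and Game Theory*. Springer.

Shafer, G. (1976). *A Mathematical Theory of Evidence*. Princeton University Press.

Smets, P. (2005). Belief functions on real numbers. *International Journal of Approximate Reasoning*, 40.

Zhou, Q., Zhan, T., & Deng, Y. (2024). Isopignistic canonical decomposition via belief evolution network. arXiv:2405.02653.
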